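# The Price of Blindness in Reconfigurable Intelligent Surface Configuration: Minimax Sample Complexity Under Thermal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind beamforming configures a reconfigurable intelligent surface (RIS) from received signal strength (RSS) alone. We determine, up to absolute constant factors, how many readings this takes under thermal noise, in the worst case over static single-antenna channels. Let the number of elements $N$ exceed an absolute constant, and let the optimal signal-to-noise ratio (SNR) be at most a known value $S$. Readings are fed back in $R$ batches, and the goal is an additive SNR gap $\varepsilon\le S/16$ with probability $2/3$. Put $\Lambda=R(N^{1/R}-1)$. The minimax number of readings has order $N+N^2(1+S)\Lambda/\varepsilon^2$ for a one-bit RIS and $N+N^2(S+\Lambda)/\varepsilon^2$ for two or more bits. With coherent pilots it has order $N+N^2S/\varepsilon^2$. The penalty for blindness is therefore multiplicative with one bit and additive with two, and the second bit can save a factor of order $N$ in training. Along the way, we learn any quadratic model of fixed rank on the hypercube from noisy queries, with no incoherence or conditioning assumption.

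## I. Introduction

Commodity receivers report signal strength but usually not phase. This has led to methods that configure a RIS from RSS alone [1]–[6]. Dinh-Van, Tran and Higgins [1] exploit the fact that the SNR of a binary RIS is a quadratic model (QM) of rank at most two on the hypercube. Their algorithm, BORN, learns this model from a near-linear number of random probes and then optimizes it. Their guarantee assumes exact SNR values and an incoherence condition on the iterates, and its sample size depends on the conditioning of the channel.

Real readings contain thermal noise, and the weakness of the reflected paths relative to that noise is a main motivation for blind methods. How many noisy readings does the best scheme need? How much is lost by not observing phase? Is a binary surface intrinsically harder to train? This paper answers these questions in the minimax sense.

### A. Contributions

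- **Matching bounds.** Theorem 1 gives the worst-case sample complexity for static channels, jointly in $N$, $S$, $\varepsilon\le S/16$, the number of batches and the number of phase bits. There is no logarithmic gap.
- **A separation between one and two bits.** With two bits, RSS matches the order of coherent pilots once $S\ge\Lambda$. With one bit, noise-limited training costs at least order $\log N$ times more than with pilots, and at least order $N$ times more if there is only one batch.
- **Learning without incoherence.** Theorem 2 learns every QM of fixed rank uniformly over the hypercube from chosen queries.
- **A limit on SNR growth.** For channels with independent random signs and no direct path, Theorem 3 bounds the attainable SNR by a polynomial of degree $R$ in the number of probes.

These are fundamental limits. The constants in the upper bounds are large, and we report no experiments.

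### B. Related Works

RFocus [2] and the conditional sample mean method [3] decide each phase from random probes. The method of [4] creates a virtual direct path from three groups of elements. Its $\cos^2(\pi/K)$ guarantee for $K$ phases is vacuous at $K=2$, and [4] gives a nearly quadrature channel on which nearest-phase rounding fails. We show that a quadrature channel slows down *every* binary scheme. Autocorrelation estimation from RSS is studied in [5], and [6] proves convergence of an adaptive sampler to stationarity. We know of no earlier matching bounds under thermal noise.

The closest theory concerns quadratic bandits on the Euclidean ball with additive noise. For real rank-one models in dimension $d$, Lattimore and Hao [7] obtain simple regret $\tilde O(d/\sqrt T)$ from $T$ adaptive queries, and a lower bound $\Omega(d^{3/2}/\sqrt T)$ without adaptivity. Huang et al. [8] treat low rank by a noisy power method. Learning trajectories are bounded in [9], and rounds of general linear measurements in [10]. These results do not transfer directly to a RIS. Its probes have constant modulus, the diagonal of the model cannot be observed, and the noise grows with the received power. For sign probes, earlier guarantees assume a zero diagonal [11], a flat signal [12] or incoherence [1].

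We borrow several ideas:

- strengthening a weak reference over time [7], [8];
- the three-group virtual path [4];
- progressive element grouping [13], randomized here as in CountSketch [14];
- skeleton approximation [15];
- lower bounds for rank-one measurement maps [16];
- controlling mutual information by local divergences [17] and by a recursion over time [9].

Section II states the problem, Section III gives the algorithms, Section IV states the guarantees, and Section V concludes. Proofs are in the Appendix.

*Notations:* For a matrix, $\|X\|_1=\sum_{i,j}|X_{ij}|$, while $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the Frobenius, spectral and nuclear norms. The matrix $\operatorname{off}(X)$ is $X$ with its diagonal set to zero. If $Q$ has columns $q_i$, put $\|Q\|_\diamond=\sum_i\|q_i\|_\infty$. Then
$$\|XQ\|_1\le\|X\|_1\|Q\|_\diamond,\qquad \|P^\top X\|_1\le\|P\|_\diamond\|X\|_1,\qquad\|PQ\|_\diamond\le\|P\|_\diamond\|Q\|_\diamond .$$
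The constants $C,c>0$ depend only on the rank bound $r$ and may change between occurrences. An event is *likely* if its failure probability can be made smaller than any prescribed constant by adjusting the constants. Each proof intersects a bounded number of likely events.

## II. System Model and Problem Formulation

### A. Signal Model

Let $h_0$ be the direct channel and $h_1,\dots,h_N$ the cascaded channels, normalized to unit noise power. A $b$-bit element applies a factor from $\Phi_b$, the group of $2^b$-th roots of unity. We let $\Phi_\infty$ be the unit circle. Put $n=N+1$. A common rotation does not change the received power, so we treat the direct path as one more element. The SNR is
$$s(x)=|h^\top x|^2,\qquad x\in\Phi_b^{\,n},\qquad s^\star=\max_x s(x).$$
A *probe* at $x$ uses one pilot symbol of constant modulus and returns
$$y=|h^\top x+Z|^2,\qquad Z\sim\mathcal{CN}(0,1),$$
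with fresh noise each time. A *coherent probe* returns $h^\top x+Z$ instead. Direct calculation gives
$$\mathbb Ey=1+s(x),\qquad \operatorname{Var}y=1+2s(x),\qquad \mathbb E(y-\mathbb Ey)^4\le81(1+s(x))^2. \tag{1}$$

### B. Problem Formulation

An *$R$-batch scheme* makes its probes in at most $R$ batches of predetermined sizes. Each batch, and the output $\hat x$, may depend on earlier batches and on internal randomness. BORN has $R=1$, and $R=\infty$ means full adaptivity.

Let $T_b^\star$ be the least number of probes for which some $R$-batch scheme, knowing $S$ and $\varepsilon$, satisfies
$$\Pr\{s(\hat x)\ge s^\star-\varepsilon\}\ge2/3\quad\text{for every }h\text{ with }s^\star\le S.$$
Define $T^\star_{b,\rm coh}$ in the same way with coherent probes. The role of feedback is captured by
$$\Lambda_R(u)=R(u^{1/R}-1)=\int_0^{\ln u}e^{t/R}\,dt,\qquad \Lambda_\infty(u)=\ln u .$$
The integral shows that $\Lambda_R(u)\ge\ln u$, and that $\Lambda_R(9u)\le10\Lambda_R(u)$ for $u\ge9$. Moreover, $R'=\min\{R,\lfloor\log_2n\rfloor\}$ satisfies
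$$R'n^{1/R'}\le6\Lambda_R(n). \tag{2}$$
Our algorithms therefore begin by replacing $R$ with $R'$.

A *rank-$r$ QM* is a function $f(x)=x^\top Mx+c_0$ on $\{\pm1\}^n$, where $M$ is real symmetric of rank at most $r$. A query returns an independent sample of $f(x)+\xi$. The law of $\xi$ may depend on $x$, with $\mathbb E\xi=0$ and $\mathbb E\xi^4\le\sigma^4$ for a known $\sigma>0$. The matrix $W=\operatorname{off}(M)$ determines $f$ up to a constant. By (1), a one-bit RIS is a rank-2 QM with $M=\operatorname{Re}(hh^*)$ and $\sigma^2=9(1+S)$.

## III. The Proposed Blind Beamforming Algorithms

The algorithms first sense a coarse surface, obtained by tying elements into random groups. The coarse estimate supplies reference configurations, against which the next batch measures a finer surface. If any program below is infeasible, its output is set to zero.

### A. Building Blocks

**Lemma 1 (Reference configurations).**
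(a) If $X$ has $k$ columns and rank at most $r$, then $X=XBQ$ for some $B\in\{\pm1\}^{k\times r}$ and some $Q$ with $\|Q\|_\diamond\le2r$.
(b) If $U,U'$ have $r$ rows and $\|U'^\top z\|_1\le\kappa\|U^\top z\|_1$ for all $z$, then $U'=UP$ with $\|P\|_\diamond\le2r^2\kappa$.

The procedure $\mathtt{Complete}_\gamma(X_{11},X_{12},X_{21})$ predicts the fourth block of a matrix. For each row $w_i$ of $X_{21}$ it computes
$$\hat p_i\in\arg\min_p\ \|w_i-p^\top X_{11}\|_1+\gamma\|p\|_\infty .$$
It returns $\hat P^\top X_{12}$, where $\hat P$ has columns $\hat p_i$.

**Lemma 2 (Completion).** Let $\kappa\ge1$, $e\ge\gamma>0$ and $\|P\|_\diamond,\|Q\|_\diamond\le\kappa$. Suppose that $X_{11},X_{12},X_{21}$ are within $e$ of $Y,YQ,P^\top Y$, respectively, in $\|\cdot\|_1$. Then the output is within $10\kappa^2e^2/\gamma$ of $P^\top YQ$.

A *$k$-grouping* is a random $G\in\{0,\pm1\}^{n\times k}$ with independent rows. Each row has one nonzero entry, with uniform position and uniform sign. For $u\in\mathbb R^n$, put $\mu_k(u)=\mathbb E\|G^\top u\|_1/\sqrt k$.

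**Lemma 3 (Random grouping).** Let $2\le k\le n$.
(a) We have $\mu_k(u)\ge\|u\|_1/(2\sqrt n)$. If $k$ divides $k'$, then $\mu_k(u)\ge\mu_{k'}(u)/\sqrt2$.
(b) Fix a subspace of dimension at most $r$. With probability at least $1-C/k$, every $u$ in it satisfies
$$\tfrac12\mu_k(u)\le\|G^\top u\|_1/\sqrt k\le\tfrac32\mu_k(u).$$

**Lemma 4 (One-batch fit).** Draw $m_0=\lceil Cn\rceil$ pairs of independent uniform points $x_t,x_t'$. The following is likely. For any rank-$r$ QM, given $\zeta>0$ and numbers $d_t$ with $m_0^{-1}\sum_t|d_t-f(x_t)+f(x_t')|\le\zeta$, a procedure $\mathtt{Fit}$ computes a symmetric zero-diagonal $\widehat W$ with $\|\widehat W-W\|_F\le C\zeta$.

*Proofs.* See Appendix A, which also specifies $\mathtt{Fit}$.

To run $\mathtt{Fit}$ *with budget $m$*, we average $\lceil m/n\rceil$ queries at each point. Suppose the noise variance, averaged over a uniform point, is at most $v$. By Markov's inequality, $\zeta=C\sqrt{vn/m}$ is likely to be valid. Thus $O(m+n)$ queries give
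$$\|\widehat W-W\|_F\le C\sqrt{vn/m}. \tag{3}$$

A *Hadamard design* of length $k$ and budget $m$ consists of the rows of a $d\times k$ sign matrix with orthogonal columns, where $k\le d<2k$. Each row is repeated $\lceil m/d\rceil$ times.

### B. One-Bit Surfaces

For disjoint index sets $I,I'$ and sign vectors $p,q$ on them, four queries evaluate
$$p^\top M_{II'}q=\tfrac18\sum_{\alpha,\beta=\pm1}\alpha\beta\, f(\alpha p,\beta q,\mathbf 1). \tag{4}$$
Algorithm 1 uses (4) to learn $X=M_{II'}$, which we pad with zeros to size $n\times n$.

**Algorithm 1: $\mathtt{Refine}$** (at most $R$ batches, budget $m$)

1. Let $K$ be the least power of two with $K\ge n^{1/R}$, and let $k_0$ be a large constant power of two. Let $\ell\ge1$ be minimal with $k_0K^\ell\ge n$, so that $\ell\le R$. For $1\le j<\ell$, draw a $k_j$-grouping $G_j$ with $k_j=k_0K^j$. Put $k_\ell=n$ and let $G_\ell$ be the identity. Write
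$$X_{i,j}=G_i^\top XG_j/\sqrt{k_ik_j},\qquad X_j=X_{j,j},\qquad\gamma=C\sigma\sqrt{K/m}.$$
2. In batch 1, run $\mathtt{Fit}$ with budget $m$ on the rank-$2r$ QM $(p,q)\mapsto(G_1p)^\top X(G_1q)$. Truncate the resulting estimate of $X_1$ to rank $r$ by the singular value decomposition, obtaining $\widehat X_1$.
3. For $j=1,\dots,\ell-1$, use Lemma 1(a) to write $\widehat X_j=\widehat X_jBQ_0=P_0^\top A^\top\widehat X_j$ with sign matrices $A,B$. In batch $j+1$, estimate
$$A^\top X_jB,\qquad A^\top X_{j,j+1},\qquad X_{j+1,j}B. \tag{5}$$
Use $m$ repetitions for each entry of the first matrix. Use a Hadamard design of budget $m$, with least squares, for each row of the second and each column of the third. Apply $\mathtt{Complete}_\gamma$ to the three estimates to obtain $\widehat X_{j+1}$, which has rank at most $r$.
4. Return $n\widehat X_\ell$.

Algorithm 2 assembles the whole model. Its last step repairs the few rows on which completion can fail. This step replaces an incoherence assumption.

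**Algorithm 2: $\mathtt{Sense}$** (accuracy $\Delta$)

Put $\delta=c\Delta$ and $m=\lceil C\sigma^2n^{2+1/R}/\delta^2\rceil$. The constant $\nu$ and the tolerance $\delta'=C\delta$ are fixed in Appendix C.

1. Assign the indices independently and uniformly to blocks $I_1,I_2,I_3$. Run $\mathtt{Refine}$ in parallel on the three cross blocks, obtaining $\widehat M_{uv}=\widehat M_{vu}^\top$ for $u\ne v$. In batch 1, also run $\mathtt{Fit}$ on $f$ with budget $m$, obtaining $W^F$.
2. For each block $u$, with other blocks $v,w$, set $\widehat M_{uu}=\mathtt{Complete}_\delta(\widehat M_{wv},\widehat M_{wu},\widehat M_{uv})$. Symmetrize $\widehat M$ and put $D=\operatorname{off}(\widehat M)-W^F$.
3. Start with $\widehat H=\emptyset$. While some $i\notin\widehat H$ has $d=\sum_{j\notin\widehat H}|D_{ij}|>2\delta'$, add to $\widehat H$ the index $i$ and all $j\notin\widehat H$ with $|D_{ij}|\ge d/(2\nu)$. Return the matrix $\widehat W$ that equals $\operatorname{off}(\widehat M)$ on $\widehat H^c\times\widehat H^c$ and $W^F$ elsewhere.

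For a one-bit RIS, we take $\Delta=\varepsilon/4$ and maximize $x^\top\widehat Wx$ to within $\varepsilon/2$.

### C. Surfaces With Two or More Bits

Put $\mathcal W(g)=\operatorname{off}(gg^*)$. Up to a common rotation, the vectors $(p+\sqrt{-1}\,q)/\sqrt2$ with sign vectors $p,q$ are exactly the four-phase configurations. The SNR of a channel $g$ is then a rank-2 QM in $(p,q)$. Its off-diagonal entries include the real and imaginary parts of $\mathcal W(g)/2$, so $\mathtt{Fit}$ estimates $\mathcal W(g)$.

**Algorithm 3: $\mathtt{MultiBit}$**

1. If $R\ge2$, draw a $k$-grouping $G$ with $k=\lfloor n/(1+\Lambda_R(n))\rfloor$. Run $\mathtt{Sense}$ on $w\mapsto1+s(Gw)$ with $R-1$ batches, $\sigma=6$ and $\Delta=k\varepsilon/(256n)$. For each point in a batch, add to that batch $\lceil C\ln n\rceil$ sets of 21 readings. *Flag* the point if most sets have mean at least 3. Let $a$ be a flagged configuration if there is one. Otherwise let $a=Gw$, where $w$ maximizes $w^\top\widehat Ww$.
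2. For any channel $g$, put $g^{(0)}=g$. If $R\ge2$, draw fresh uniform blocks $I_1,I_2,I_3$. Tying block $l$ together in the pattern $a$ gives a virtual surface with channel
$$g^{(l)}=\Big(\sum_{i\in I_l}a_ig_i,\ (g_i)_{i\notin I_l}\Big).$$
3. In the last batch, use the budget $m=n+\lceil Cn^2(S+\Lambda_R(n))/\varepsilon^2\rceil$. For each surface $l$, record the mean reading $v_l$ of a Hadamard design. Also run $\mathtt{Fit}$ with $v=4v_l$ to obtain an estimate $\widehat W_l$ of $\mathcal W(h^{(l)})$. Its probes do not depend on $v_l$.
4. Put $\delta_l=C\sqrt{v_ln/m}$. Find $g$ of least $\ell_1$ norm such that, for every surface $l$,
$$\|\mathcal W(g^{(l)})-\widehat W_l\|_F\le\delta_l,\qquad \big|1+\|g^{(l)}\|_2^2-v_l\big|\le\delta_l. \tag{6}$$
Output an optimal configuration for $g$.

## IV. Theoretical Analysis

### A. The Minimax Sample Complexity

**Theorem 1 (Price of blindness).** There is an absolute constant $N_0$ such that the following holds. Let $N\ge N_0$, $0<\varepsilon\le S/16$, and $b,R\in\{1,2,\dots,\infty\}$. With $\Lambda=\Lambda_R(N)$,
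$$T_1^\star\asymp N+\frac{N^2}{\varepsilon^2}(1+S)\Lambda,$$
$$T_b^\star\asymp N+\frac{N^2}{\varepsilon^2}(S+\Lambda)\qquad(b\ge2),$$
$$T^\star_{b,\rm coh}\asymp N+\frac{N^2}{\varepsilon^2}S\qquad(b\ge1).$$
All implied constants are absolute.

*Proof.* See Appendix D for the upper bounds and Appendix F for the lower bounds.

**Remark 1 (On the second bit).** If $b\ge2$ and $S\ge\Lambda$, blind and coherent training have the same order. If $b=1$, $S\ge1$ and training is noise-limited, meaning $NS\ge\varepsilon^2$, their ratio has order $\Lambda$. For example, $S=N$ and $\varepsilon=S/16$ give the following orders.

| Batches | One bit, RSS | Two or more bits, RSS | Coherent pilots |
|---|---|---|---|
| 1 | $N^2$ | $N$ | $N$ |
| 2 | $N^{3/2}$ | $N$ | $N$ |
| unlimited | $N\log N$ | $N$ | $N$ |

The hard one-bit channel has a strong direct path in quadrature with the reflected paths. That path raises the variance of every reading but contributes no linear term. A second bit restores the linear term. The table describes worst-case behavior, and it does not conflict with the noiseless guarantee of [1].

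### B. Supporting Analysis

**Lemma 5 (Error of $\mathtt{Refine}$).** Algorithm 1 uses $O(n+Rm)$ queries. It is likely that its output is within $C\sigma n\sqrt{n^{1/R}/m}$ of $X$ in $\|\cdot\|_1$.

*Proof.* See Appendix B.

The constant here does not depend on $R$. A direct induction would lose a factor in every batch. The proof instead shows that the error bound deteriorates at most $r$ times.

**Theorem 2 (Learning a QM without incoherence).** For every rank-$r$ QM with $n\ge2$, and all $\Delta>0$ and $R\ge1$, Algorithm 2 returns $\widehat W$ with $\|\widehat W-W\|_1\le\Delta$, with probability at least $0.99$. It uses at most $R$ batches and at most
$$C\left(n+\frac{\sigma^2n^2}{\Delta^2}\Lambda_R(n)\right)$$
queries, where $C$ depends only on $r$. Whatever the readings, each batch repeats a predetermined number of points, and these numbers sum to at most $Cn$.

*Proof.* See Appendix C.

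This also covers the weighted sum SNR of any fixed number of users, which is a QM of bounded rank.

**Remark 2 (On computational complexity).** For fixed $r$, $\mathtt{Sense}$ consists of polynomially many linear programs, semidefinite programs and linear-algebra steps. Its output is the off-diagonal part of a known symmetric matrix $L$ of rank $O(1)$. By diagonal dominance, only $O(1)$ diagonal entries of $L$ exceed $\|\widehat W\|_1$ in modulus, and zeroing them keeps the rank bounded. Then $x^\top Lx$ depends on $O(1)$ linear forms. Rounding their coefficients lets dynamic programming solve the one-bit optimization step in time polynomial in $NS/\varepsilon$. We claim no running-time bound for Algorithm 3.

**Theorem 3 (Limit on SNR growth).** Fix $h_0,g_1,\dots,g_N$, and let $h_i=\omega_ig_i$ with independent uniform signs $\omega_i$. Put $\rho=\sum_i|g_i|^2$ and $s_0=|h_0|^2$. Assume either that $h_0=0$, or that $b=1$ and $\operatorname{Re}(\bar h_0g_i)=0$ for all $i$. Then every $R$-batch scheme with $T$ RSS probes satisfies
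$$\mathbb E\,s(\hat x)\le s_0+3\rho\left(1+\frac{80\rho^2T}{(1+s_0)R}\right)^{R}.$$
For $R=\infty$, the power is replaced by its exponential limit.

*Proof.* See Appendix E.

After conditioning on the coefficients up to sign, this also applies to independent Rayleigh coefficients with no direct path.

## V. Conclusion

We have determined the order of the minimax sample complexity of blind beamforming for static single-antenna channels under thermal noise. Feedback enters only through $R(N^{1/R}-1)$. The penalty for blindness is multiplicative in this quantity for one-bit surfaces and additive for finer ones. Sharp constants, the dependence on a growing number of users, and time-varying channels are not settled here.

## Appendix

We use the Khintchine, Efron–Stein, Bonami, symmetrization, contraction and Pinsker inequalities in their standard forms [18].

### A. Proofs of Lemmas 1–4

*Proof of Lemma 1.* (a) Every compact spanning subset of a finite-dimensional space contains a basis in which all its members have coefficients in $[-2,2]$. Such a basis can be found with polynomially many linear optimizations over the set [19]. Apply this to $\{Xx:x\in\{\pm1\}^k\}$. Pad the corresponding sign vectors to $r$ columns, giving the extra columns coefficient zero. Then $X=XBQ$ with $\|Qx\|_\infty\le2$ for all sign vectors $x$. Each row of $Q$ thus has $\ell_1$ norm at most 2.

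(b) Write $U'=U'BQ$ by (a). The hypothesis compares support functions, and says that $U'[-1,1]^{k'}\subset\kappa U[-1,1]^k$, where $k,k'$ are the numbers of columns. Hence $U'B=UP_0$, with all entries of $P_0$ at most $\kappa$ in modulus. Take $P=P_0Q$. ∎

*Proof of Lemma 2.* Compare $\hat P$ with $P$ and sum over rows:
$$\|X_{21}-\hat P^\top X_{11}\|_1+\gamma\|\hat P\|_\diamond\le e+\kappa e+\kappa\gamma\le3\kappa e .$$
With $t=e/\gamma\ge1$, this gives $\|\hat P\|_\diamond\le3\kappa t$ and
$$\|(\hat P-P)^\top Y\|_1\le3\kappa te+3\kappa e+e\le7\kappa te .$$
The output error is $\hat P^\top(X_{12}-YQ)+(\hat P-P)^\top YQ$. Its norm is at most $3\kappa te+7\kappa^2te$. ∎

*Proof of Lemma 3.* (a) If the law of $(v_1,\dots,v_d)$ is invariant under sign changes, the Khintchine and Cauchy–Schwarz inequalities give $\mathbb E|\sum v_l|\ge\mathbb E\sum|v_l|/\sqrt{2d}$.

Let $d_i$ be the size of the group containing $i$. Conditioning on the groups gives $\mathbb E\|G^\top u\|_1\ge\sum_i|u_i|\,\mathbb E(2d_i)^{-1/2}$. Since $\mathbb Ed_i\le2n/k$, Jensen's inequality proves the first claim. For the second, an entry of $G^\top u$ is distributed as a sum of $d=k'/k$ entries from a $k'$-grouping. Apply the same inequality to this sum.

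(b) Fix $u$. Let $F=\|G^\top u\|_1$, let $g$ be the first entry of $G^\top u$, and put $\beta=\mathbb E|g|$. Let $F_{-i}$ be the value of $F$ with element $i$ deleted, and let $g_i$ be the signed sum of the other members of its group. Then
$$\big|F-F_{-i}-|u_i|\big|\le2\min(|g_i|,|u_i|).$$
The law of $g_i$ is that of $g$ conditioned on $i$ avoiding group 1, an event of probability at least $1/2$. The Efron–Stein inequality gives
$$\operatorname{Var}F\le8k\,\mathbb E\,v(|g|),\qquad v(t)=k^{-1}\sum_i\min(t^2,u_i^2).$$

Form $\tilde g$ like $g$, with coefficients $\min(t,|u_i|)$. Then $\mathbb E\tilde g^2=v$ and $\mathbb E\tilde g^4\le3v^2+t^2v$, where $v=v(t)$. By contraction, $\mathbb E|\tilde g|\le\beta$. Hölder's inequality yields $v^3\le\beta^2(3v^2+t^2v)$, so $v(t)\le3\beta^2+\beta t$. Therefore
$$\operatorname{Var}F\le32k\beta^2=32(\mathbb EF)^2/k .$$

Take a $1/8$-net of the $\mu_k$-unit sphere of the subspace, with at most $17^r$ points. By Chebyshev's inequality, with probability at least $1-C/k$ we have $F/\sqrt k\in[7/8,9/8]$ on the net. On the whole sphere, the supremum is then at most $9/7$ and the infimum is at least $7/8-9/56>1/2$. ∎

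*Proof of Lemma 4.* We may assume $r\le n$.

**Step 1: two inequalities.** Let $D$ be diagonal with independent uniform $\{0,1\}$ entries. Then $\operatorname{off}(L)=4\,\mathbb E[DL(I-D)]$. The matrix inside the expectation has rank at most $\operatorname{rank}L$ and mean squared Frobenius norm $\|\operatorname{off}(L)\|_F^2/4$. Hence
$$\|\operatorname{off}(L)\|_*\le2\sqrt{\operatorname{rank}L}\ \|\operatorname{off}(L)\|_F. \tag{7}$$

For symmetric zero-diagonal $X$, put $\mathcal A(X)_t=x_t^\top Xx_t-x_t'^\top Xx_t'$. This is a degree-two polynomial with $L_2$ norm $2\|X\|_F$. By Bonami's inequality its $L_4$ norm is at most three times that, so Hölder's inequality gives $\mathbb E|\mathcal A(X)_t|\ge\frac29\|X\|_F$.

By symmetrization and contraction, the expected supremum over $\|X\|_*\le1$ of the deviation of $m_0^{-1}\|\mathcal A(X)\|_1$ from its mean is at most
$$8\,\mathbb E\Big\|m_0^{-1}\sum_tx_tx_t^\top-I\Big\|_2\le C\sqrt{n/m_0}.$$
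The last bound is the covariance estimate for $m_0\ge n$ isotropic sub-Gaussian vectors [20, Thm. 4.7.1]. Thus, for any fixed $\theta>0$, it is likely that all such $X$ satisfy
$$\tfrac29\|X\|_F\le m_0^{-1}\|\mathcal A(X)\|_1+\theta\|X\|_*. \tag{8}$$

**Step 2: an approximate projection.** Let $X$ be symmetric with zero diagonal. For each index set $J$ of size $r$, form a matrix as follows. Copy the rows and columns of $X$ indexed by $J$. For $i,j\notin J$, use the entry $X_{iJ}\beta_j$, where $\beta_j$ minimizes $\sum_{i\notin J\cup\{j\}}(X_{ij}-X_{iJ}\beta)^2$. This matrix has rank at most $2r$. Choose the $J$ with least off-diagonal Frobenius error, symmetrize, and call the off-diagonal part $\Pi(X)$.

Every matrix has $r$ columns whose span approximates it within $\sqrt{r+1}$ times its best rank-$r$ Frobenius error [21]. Apply this to $X+M-W$, which is at distance $\|X-W\|_F$ from $M$. The regressions above involve only its off-diagonal entries, so
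$$\|\Pi(X)-X\|_F\le\sqrt{r+1}\,\|X-W\|_F. \tag{9}$$

**Step 3: the procedure.** Start from $W_0=0$. Let $Y_l$ minimize $\|X-W_l\|_*$ over symmetric zero-diagonal $X$ with $m_0^{-1}\|\mathcal A(X)-d\|_1\le\zeta$. Put $W_{l+1}=\Pi(Y_l)$.

The matrix $W$ is feasible, and $W-W_l$ is the off-diagonal part of a matrix of rank at most $5r$. By (7),
$$\|Y_l-W\|_*\le2\|W-W_l\|_*\le4\sqrt{5r}\,\|W-W_l\|_F .$$
For small $\theta$, (8) and (9) give $\|W_{l+1}-W\|_F\le C\zeta+\frac12\|W_l-W\|_F$. Also, (7) and (8) give $\|W\|_F\le C(\|d\|_1+\zeta)$. It suffices to stop after $\lceil\log_2(2+\|d\|_1/\zeta)\rceil$ steps. ∎

### B. Proof of Lemma 5

Batch $j$ uses $O(m+k_j)$ queries at $O(k_j)$ points, and $\sum_jk_j=O(n)$. This gives the query count.

**Step 1: the likely events.** Write $X=U^\top V$, where $U,V$ have $r$ rows. Put $U_j=UG_j/\sqrt{k_j}$ and $V_j=VG_j/\sqrt{k_j}$. By Lemma 3, except with probability $\sum_jC/k_j\le C/k_0$, we have $\|U_j^\top z\|_1\le5\|U_i^\top z\|_1$ for all $z$ and all $i\le j$. The same holds for $V$. Lemma 1(b) then gives
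$$U_j=U_iP_{ij},\qquad V_j=V_iQ_{ij},\qquad\|P_{ij}\|_\diamond,\|Q_{ij}\|_\diamond\le\kappa:=10r^2. \tag{10}$$

Consider a Hadamard design of length $k$, with $d$ rows and $t=\lceil m/d\rceil$ repetitions. The averaged noises are independent, with second moments at most $\sigma^2/t$ and fourth moments at most $3\sigma^4/t^2$. Their squares sum to at most $2d\sigma^2/t$, except with probability $3/d$. The least-squares error is then at most $2\sigma k/\sqrt m$ in $\ell_1$.

With $k=k_{j+1}$, division by $\sqrt{k_jk_{j+1}}$ leaves at most $2\sigma\sqrt{K/m}$. Each entry of $A^\top X_jB$ has error at most $\sigma/\sqrt m$, except with probability $k_j^{-2}$. These probabilities sum to at most $C/k_0$. It is therefore likely that all estimates of (5), in all batches, have error at most $\gamma$.

Put $e_j=\|\widehat X_j-X_j\|_1$. Truncation at most doubles the Frobenius error, and $\|\cdot\|_1\le k_1\|\cdot\|_F$ for $k_1\times k_1$ matrices. Hence (3) gives $e_1\le C\sigma\sqrt{k_1/m}\le\gamma$. The rest is deterministic, and we rescale so that $\gamma=1$.

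**Step 2: a rank gap erases the previous error.** Let $\alpha_d(Y)$ be the $\|\cdot\|_1$ distance from $Y$ to the matrices of rank at most $d$, with $\alpha_{-1}=\infty$. We claim that, for a constant $C_1\ge1$,
$$\alpha_{d-1}(X_j)>C_1\big(e_j+\alpha_d(X_j)\big)\quad\Longrightarrow\quad e_{j+1}\le C_1\big(1+\alpha_d(X_j)\big)^2. \tag{11}$$
Let $Y$ have rank at most $d$ and lie at distance $\alpha=\alpha_d(X_j)$ from $X_j$. We first show that
$$Y=YBQ_1=P_1^\top A^\top Y,\qquad\|P_1\|_\diamond,\|Q_1\|_\diamond\le4r. \tag{12}$$
This is trivial for $d=0$. For $d\ge1$, put $E=Y-YBQ_0=(Y-\widehat X_j)(I-BQ_0)$. Then $\|E\|_1\le(1+2r^2)(e_j+\alpha)$. For large $C_1$, the hypothesis of (11) gives
$$\alpha_{d-1}(Y)\ge\alpha_{d-1}(X_j)-\alpha>2\|E\|_1 .$$

Let $z\ne0$ lie in the column space of $Y$, and let $t=\min\{\|q\|_\infty:Yq=z\}$. By linear programming duality, some $p$ has $p^\top z=1$ and $\|p^\top Y\|_1=1/t$. The columns of $Y-zp^\top Y$ lie in the column space of $Y$ and are orthogonal to $p$, so this matrix has rank at most $d-1$. Thus $t\le\|z\|_1/\alpha_{d-1}(Y)$.

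Applying this to each column of $E$ gives $E=YL$ with $\|L\|_\diamond\le1/2$. Now $Y(I-L)=YBQ_0$, so $Q_1=Q_0\sum_{i\ge0}L^i$ works in (12). Transposition gives $P_1$.

Set $Y_0=A^\top YB$, $P=P_1P_{j,j+1}$ and $Q=Q_1Q_{j,j+1}$. By (10) and (12), the three matrices in (5) are within $r\kappa\alpha$ of $Y_0$, $Y_0Q$ and $P^\top Y_0$. Likewise, $X_{j+1}$ is within $\kappa^2\alpha$ of $P^\top Y_0Q$. Lemma 2 gives
$$e_{j+1}\le10(4r\kappa)^2(1+r\kappa\alpha)^2+\kappa^2\alpha,$$
which proves (11).

**Step 3: a gap is always available.** By (10), $\alpha_d(X_j)\le\kappa^2\alpha_d(X_i)$ whenever $i\le j$. Put $C_2=4C_1\kappa^4$, and define thresholds by $t_r=1$ and $t_{d-1}=2C_1C_2t_d^2$.

Let $d_j$ be the least $d\ge0$ such that $\alpha_d(X_i)\le t_d$ for some $i\le j$. It exists because $\alpha_r(X_i)=0$. The sequence $d_j$ is nonincreasing, so $\tau_j=t_{d_j}$ is nondecreasing. By construction,
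$$\alpha_{d_j}(X_j)\le\kappa^2\tau_j,\qquad\alpha_{d_j-1}(X_j)>2C_1C_2\tau_j^2 .$$
If $e_j\le C_2\tau_j^2$, then (11) applies with $d=d_j$ and yields $e_{j+1}\le C_2\tau_j^2\le C_2\tau_{j+1}^2$. Since $e_1\le1$, induction gives $e_\ell\le C_2t_0^2$. Restoring the scale and using $X=nX_\ell$ completes the proof. ∎

### C. Proof of Theorem 2

Write $M=V^\top\Sigma V$, where $V$ has columns $v_i\in\mathbb R^r$. For an index set $J$, put $F_J(z)=\sum_{i\in J}|v_i^\top z|$.

**Lemma 6 (Balanced blocks).** There is a constant $\nu\ge1$ such that the following is likely. Some set $H$ with $|H|\le\nu$ satisfies $F_{H^c}\le6F_{I_u}$ for $u=1,2,3$.

*Proof.* Fix a small $\theta>0$, and let $J_0$ contain all indices. Let $H_l$ consist of those $i\in J_{l-1}$ for which $|v_i^\top z|>\theta F_{J_{l-1}}(z)$ for some $z$. Put $J_l=J_{l-1}\setminus H_l$.

Lemma 1(b) with $U'=U=V_{J_{l-1}}$ gives $|v_i^\top z|\le\|p_i\|_\infty F_{J_{l-1}}(z)$, where $\sum_i\|p_i\|_\infty\le2r^2$. Hence $|H_l|\le2r^2/\theta$.

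Fix a block $I$. The events $H_l\subset I$ are independent, and each has probability at least $3^{-2r^2/\theta}$. For a large constant $L$, it is likely that one occurs with $l\le L$. Condition on the first such $l$. The assignment of $J_l$ is still uniform.

If $F_{J_{l-1}}(z)=1$, then $F_{I\cap J_{l-1}}(z)$ has conditional mean at least $1/3$ and variance at most $\theta$. Take a $1/12$-net of this unit sphere, modulo the kernel of $F_{J_{l-1}}$. Except with probability $144\cdot25^r\theta$, all values on the net are at least $1/4$. Since $F_{I\cap J_{l-1}}\le F_{J_{l-1}}$, all values on the sphere are then at least $1/6$. Thus $6F_I\ge F_{J_{l-1}}\ge F_{J_L}$. Take $H=J_0\setminus J_L$. ∎

By Lemma 5, it is likely that each cross-block estimate has $\ell_1$ error at most $\delta$. By (3), it is likely that $\sqrt n\|W^F-W\|_F\le\delta$, so every row of $W^F$ has $\ell_1$ error at most $\delta$.

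Let $J=I_u\setminus H$, and let $v,w$ be the other two blocks. Lemmas 6 and 1(b) give $V_J=V_{I_w}P=V_{I_v}Q$ with $\|P\|_\diamond,\|Q\|_\diamond\le12r^2$. For $Y=M_{I_wI_v}$, we have
$$YQ=M_{I_wJ},\qquad P^\top Y=M_{JI_v},\qquad P^\top YQ=M_{JJ}.$$
$\mathtt{Complete}$ treats the rows of its third argument and the columns of its second argument separately. Lemma 2 therefore applies to the restriction to $J\times J$. It follows that $\widehat M$ has error at most $C_3\delta$ on $H^c\times H^c$. Set $\delta'=(C_3+1)\delta$. Every row of $D$ restricted to $H^c\times H^c$ has $\ell_1$ norm at most $\delta'$.

Each pass of the loop in Step 3 adds at most $2\nu+1$ indices, and one of them is a new member of $H$. Indeed, if $i\notin H$, then more than half of $d$ lies in the columns $H\setminus\widehat H$, so one such entry is at least $d/(2\nu)$. Hence $|\widehat H|\le\nu(2\nu+1)$.

The final error has three parts:

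- entries with an index in $\widehat H$ contribute at most $2|\widehat H|\delta$;
- the remaining entries with an index in $H$ contribute at most $2\nu(2\delta'+\delta)$, by the stopping rule;
- all other entries contribute at most $C_3\delta$.

The total is at most $\Delta$ for $\delta=c\Delta$. The query count follows from Lemma 5 and (2). The number of points was bounded in Appendix B, and $\mathtt{Fit}$ adds $O(n)$ more. ∎

### D. Proof of the Upper Bounds in Theorem 1

**One bit.** Apply Theorem 2 with $r=2$, $\sigma^2=9(1+S)$ and $\Delta=\varepsilon/4$. Since $|x^\top(\widehat W-W)x|\le\Delta$ for all $x$, the gap is at most $2\Delta+\varepsilon/2=\varepsilon$.

**Coherent probes.** A Hadamard design of budget $m$ gives $\mathbb E\|\hat h-h\|_1\le n/\sqrt m$. With probability at least $2/3$, the error is at most $e=3n/\sqrt m$. The optimal configuration for $\hat h$ then loses at most $2e$ in amplitude and $4e\sqrt S$ in SNR. Take $m=\lceil144n^2S/\varepsilon^2\rceil$.

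**Two or more bits.** We need a stability estimate that holds for every channel.

**Lemma 7 (Stability of complex rank one).** Let $u,g\in\mathbb C^d$ with $u\ne0$. Suppose that $\|\mathcal W(u)-\mathcal W(g)\|_F\le\delta$ and $\big|\|u\|_2^2-\|g\|_2^2\big|\le\delta$. Then
$$\|\mathcal W(u)-\mathcal W(g)\|_1\le10\sqrt d\,\delta\,\frac{\|u\|_1+\|g\|_1}{\|u\|_2}.$$

*Proof.* Rotate $g$ so that $g^*u\ge0$. Put $p=(u+g)/\|u+g\|_2$ and $q=\|u+g\|_2(u-g)/2$. Then $E:=\mathcal W(u)-\mathcal W(g)=\operatorname{off}(pq^*+qp^*)$ and $|q^*p|\le\delta/2$. For each $j$,
$$(Ep)_j=q_j+p_j\,q^*p-2\operatorname{Re}(p_j\bar q_j)\,p_j .$$
Let $H=\{j:|p_j|>1/2\}$, so $|H|\le3$. Outside $H$, we have $|q_j|/2\le|(Ep)_j|+|p_j|\delta/2$. Hence $\|q_{H^c}\|_2\le3\delta$.

The entries of $E$ with an index in $H$ have total modulus at most $2\sqrt{3d}\,\delta$. The others have total modulus at most $6\sqrt d\,\delta\|p\|_1$. Finally, $1\le\|p\|_1\le(\|u\|_1+\|g\|_1)/\|u\|_2$. ∎

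Write $\Lambda=\Lambda_R(n)$ in this proof. Four phases can align every term to within $\pi/4$, so $\|h\|_1^2\le2S$. If $\|h\|_1^2\le\varepsilon$, every output succeeds. Assume otherwise.

**Step 1: the reference.** For $R\ge2$, we show that with probability at least $0.95$,
$$s(a)\ge c\min\{1,\ \|h\|_1^2/\Lambda\}. \tag{13}$$
We have $k\le n^{1-1/R}$, so $\Lambda_{R-1}(k)\le\Lambda$. Also $k\ln n\le n$. By Theorem 2, the first step of Algorithm 3 costs $O(n+n^2\Lambda/\varepsilon^2)$ probes, including the extra readings.

For large $N_0$, the number $k$ is large and $k\ge n/(4\Lambda)$. Apply Lemma 3 to the real or imaginary part of $h$, whichever has the larger $\ell_1$ norm. With probability at least $0.99$,
$$\max_ws(Gw)\ge k\|h\|_1^2/(64n).$$

By (1) and Chebyshev's inequality, one set of 21 readings misclassifies a point with $s<1$ or $s>3$ with probability at most $1/3$. After the majority votes, it is likely that every queried point with $s>3$ is flagged and that no point with $s<1$ is flagged. If some point is flagged, (13) follows.

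Otherwise, no queried point has $s>3$. Couple the run with an oracle that answers exactly at points with $s>3$ and agrees with the true oracle elsewhere. The two runs then coincide. The modified oracle has noise parameter $\sigma=6$, so Theorem 2 applies to it. Outside its failure event,
$$s(a)\ge k\|h\|_1^2/(64n)-2\Delta\ge k\|h\|_1^2/(128n),$$
which again gives (13).

**Step 2: the last batch.** Put $\rho_l=\|h^{(l)}\|_2^2$. The SNR averages to $\rho_l$ over a Hadamard design, and also over uniform configurations. Thus $v_l$ has mean $1+\rho_l$ and variance at most $(1+2\rho_l)/m$. Since $m\ge N_0$, it is likely that
$$|v_l-1-\rho_l|\le C\sqrt{(1+\rho_l)/m}\le(1+\rho_l)/2 .$$
Then $4v_l\ge1+2\rho_l$, so (3) makes it likely that $h$ satisfies (6). In that case $\|g^{(l)}\|_1\le\|g\|_1\le\|h\|_1$. Whenever $\rho_l>0$, Lemma 7 with tolerance $2\delta_l$ gives
$$\|\mathcal W(h^{(l)})-\mathcal W(g^{(l)})\|_1\le Cn\|h\|_1\sqrt{(1+1/\rho_l)/m}.$$

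For $R\ge2$, put $z_l=\sum_{i\in I_l}a_ih_i$ and $\tau=\max\{\|h\|_2^2,\min_l|z_l|^2\}$. For $R=1$, put $\tau=\|h\|_2^2$. Every pair of indices avoids some block. Using either surface 0 or the three virtual surfaces, we obtain
$$\|\mathcal W(h)-\mathcal W(g)\|_1\le Cn\|h\|_1\sqrt{(1+1/\tau)/m}. \tag{14}$$

If $R=1$, then $\|h\|_1^2/\tau\le n=1+\Lambda$. If $R\ge2$, each $z_l$ has mean $h^\top a/3$ and variance at most $\|h\|_2^2$. With probability at least $0.99$, all three satisfy $|z_l|\ge\sqrt{s(a)}/3-18\|h\|_2$, and then $\tau\ge cs(a)$.

In both cases, using (13) when $R\ge2$, the right side of (14) is at most $Cn\sqrt{(S+\Lambda)/m}\le\varepsilon/2$. For unimodular $x$ we have $s(x)=\|h\|_2^2+x^\top\mathcal W(h)\bar x$. The output therefore has gap at most $\varepsilon$. The total failure probability is below $1/3$. ∎

### E. Proof of Theorem 3

**Lemma 8 (Information in one reading).** Let $\mathsf P_s$ be the law of $|\sqrt s+Z|^2$. For $s,s'\ge s_0$,
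$$D(\mathsf P_s\|\mathsf P_{s'})\le\frac{5(s-s')^2}{4(1+s_0)}.$$

*Proof.* The density of $\mathsf P_s$ is $e^{-y-s}I_0(2\sqrt{sy})$. The Bessel product formula [22, Eq. 10.21.15] states that $I_0(2\sqrt t)=\prod_k(1+t/a_k)$ with $a_k>0$. Comparing linear terms gives $\sum_k1/a_k=1$. For $s>s'$, the log-likelihood ratio $\phi$ therefore satisfies
$$\phi'(y)=\sum_k\frac{a_k(s-s')}{(a_k+sy)(a_k+s'y)}\in[0,s-s'].$$
Since the likelihood ratio is monotone, we can couple $y\sim\mathsf P_s$ and $y'\sim\mathsf P_{s'}$ with $y\ge y'$. The two divergences sum to
$$\mathbb E[\phi(y)-\phi(y')]\le(s-s')\,\mathbb E(y-y')=(s-s')^2 .$$
This proves the lemma for $s_0\le1/4$. For $s_0>1/4$, data processing from the complex observation bounds the divergence by $(\sqrt s-\sqrt{s'})^2\le(s-s')^2/(4s_0)$. ∎

Assume $\rho>0$ and fix the scheme's internal randomness. Under either hypothesis,
$$s(x)=s_0+|\Gamma(x)|^2,\qquad\Gamma(x)=\sum_{i\ge1}\omega_ig_ix_i .$$
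Let $\mathcal F_j$ be the transcript of the first $j$ batches, let $T_j$ be the size of batch $j$, and put $u_j=4I(\omega;\mathcal F_j)+3$.

**Step 1: information limits power.** Let $\Gamma$ be a real Rademacher sum of variance $v>0$, and let $\chi$ be an independent standard Gaussian. Then
$$\mathbb Ee^{\Gamma^2/(4v)}=\mathbb Ee^{\chi\Gamma/\sqrt{2v}}\le\mathbb Ee^{\chi^2/4}=\sqrt2 .$$
By convexity across real and imaginary parts, $\mathbb Ee^{|\Gamma(x)|^2/(4\rho)}\le\sqrt2$ for each fixed $x$. If $x$ is determined by $\mathcal F_j$, the variational formula for relative entropy gives $\mathbb E|\Gamma(x)|^2\le4\rho\,\big(I(\omega;\mathcal F_j)+\ln\sqrt2\big)$. Hence
$$\mathbb E|\Gamma(x)|^2+\rho\le\rho u_j. \tag{15}$$

**Step 2: power limits information.** Let $\mathsf Q_\omega$ be the law of $\mathcal F_j$ given $\omega$, and let $\omega^{(i)}$ be $\omega$ with sign $i$ reversed. Independence of the signs and convexity of relative entropy give
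$$I(\omega;\mathcal F_j)\le\sum_iI(\omega_i;\mathcal F_j\mid\omega_{-i})\le\tfrac12\sum_i\mathbb E\,D(\mathsf Q_\omega\|\mathsf Q_{\omega^{(i)}}).$$
Reversing sign $i$ changes $s(x)$ by at most $4|g_i||\Gamma(x)|+4|g_i|^2$. The squares of these changes sum to at most $32\rho(|\Gamma(x)|^2+\rho)$. The chain rule over probes, Lemma 8 and (15) now yield
$$u_j\le3+\frac{80\rho^2}{1+s_0}\sum_{l\le j}T_lu_{l-1}.$$
By induction, $u_j\le3\prod_{l\le j}\big(1+80\rho^2T_l/(1+s_0)\big)$. Apply the arithmetic–geometric mean inequality, and then (15) with $x=\hat x$. For $R=\infty$, use $1+t\le e^t$ instead. ∎

### F. Proof of the Lower Bounds in Theorem 1

**The feedback term.** In Theorem 3, let every $g_i$ be purely imaginary with modulus $\sqrt{2\varepsilon}/N$. Take $h_0=\sqrt{S/2}$ if $b=1$, and $h_0=0$ if $b\ge2$. Then $\rho=2\varepsilon/N$ and $s^\star=s_0+2\varepsilon\le S$. A valid scheme has $\mathbb Es(\hat x)-s_0\ge2\varepsilon/3=N\rho/3$. Theorem 3 gives
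$$T\ge\frac{(1+s_0)N^2}{320\,\varepsilon^2}\Lambda_R(N/9)\ge\frac{(1+s_0)N^2}{3200\,\varepsilon^2}\Lambda_R(N).$$

The next two bounds hold for coherent probes, and hence also for RSS probes.

**The pilot term.** Take $h_0=\sqrt S/2$ and $h_i=\beta\omega_i$, with uniform signs and $\beta=8\varepsilon/(N\sqrt S)$. Since $\varepsilon\le S/16$, we have $s^\star\le S$. Normalize $\hat x_0=1$, and let $w$ count the indices $i\ge1$ with $\omega_i\operatorname{Re}\hat x_i\le0$. Then
$$s^\star-s(\hat x)=\sum_{i,j}\Big(|h_i||h_j|-\operatorname{Re}\big(h_i\hat x_i\overline{h_j\hat x_j}\big)\Big)\ge2h_0\beta w=8\varepsilon w/N .$$
Success forces $w\le N/8$, so a valid scheme has $\mathbb Ew\le5N/12$.

Reversing one sign changes the transcript law by relative entropy $4\beta^2T$. Pinsker's inequality gives $\mathbb Ew\ge\frac N2\big(1-\sqrt{2\beta^2T}\big)$. Therefore $T\ge N^2S/(4608\varepsilon^2)$.

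**The dimension term.** Take $h_0=0$ and independent real $h_i\sim\mathcal N(0,S/N^2)$. By the law of large numbers, $s^\star=\|h\|_1^2\in[S/2,S]$ with probability at least $3/4$ when $N\ge N_0$. A valid scheme thus has $\mathbb Es(\hat x)\ge\frac34\cdot\frac23\cdot\frac7{16}S\ge S/5$.

Give the scheme the noiseless values $h^\top x$, and count $\hat x$ as one more probe. It then makes at most $2T+2$ real linear measurements. Orthogonalize these in order. Given the past, each new coordinate of $h$ is $\mathcal N(0,S/N^2)$. The projection $\Pi$ onto their span therefore satisfies $\mathbb E\|\Pi h\|_2^2\le(2T+2)S/N^2$. Since $s(\hat x)\le N\|\Pi h\|_2^2$, we obtain $2T+2\ge N/5$.

Taking the largest of the applicable bounds completes the proof of Theorem 1. ∎
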